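# Tight results for maximum error histograms of unordered streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single pass construction of a $B$-bucket maximum error histogram when the $n$ coordinates of the input arrive once each, in arbitrary order. For sorted input, a $(1+\epsilon)$ approximation is known in a number of words independent of $n$. We show that without the order, the space needed for an $\alpha$ approximation is
$$n^{\frac{1}{\lfloor \alpha/2\rfloor+1}\pm o(1)}$$
for every constant $\alpha\ge 1$, whenever $B=\omega(\log n)$ and $B=n^{o(1)}$. Thus the exponent drops at the even integers and nowhere else. The algorithm is deterministic and the lower bound holds for randomized algorithms. We also show that the best ratio achievable in a number of words independent of $n$ is $\Theta(B)$.

## 1 Introduction

A single pass algorithm has no control over the order of its input. Guha [8] gave a common framework for two min-max summarization problems, $K$-center clustering and maximum error histograms, and obtained space bounds independent of the length of the stream for both. The two results differ in one hypothesis. The points to be clustered may come in any order, whereas the coordinates of the histogram input must come sorted by index. Readings that are delayed in a network, or aggregates emitted from a hash table, are not sorted. This leads to the question of this paper.

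**Question 1.** *How well can a maximum error histogram be approximated in small space if the coordinates arrive in arbitrary order?*

Formally, let $X=(x_0,\dots,x_{n-1})$ be a vector of integers of magnitude $n^{O(1)}$. The stream contains every pair $(i,x_i)$ exactly once, in adversarial order, and $n$ is known. This is the unordered aggregate model of Gilbert et al. [7], with all coordinates present. A **histogram** $H$ divides the indices into at most $B$ intervals, called buckets, and is constant on each. Let $\mathcal E^*$ be the least possible value of $\|X-H\|_\infty$. An $\alpha$ approximation outputs a histogram with error at most $\alpha\mathcal E^*$, with probability at least $2/3$ if it is randomized. A word has $O(\log n)$ bits, and $2\le B\le n$.

The known results suggest that order should matter little. For sorted input, Buragohain, Shrivastava and Suri [1] gave a small space $(1+\epsilon)$ approximation, and Guha [8] reduced the space to $O(\frac B\epsilon\log\frac1\epsilon)$ words. For the $\ell_1$ and $\ell_2$ errors, Gilbert et al. [6] achieve $1+\epsilon$ in $\mathrm{poly}(B,\log n,1/\epsilon)$ space under arbitrary updates. Offline, the maximum error problem on unsorted points is solvable exactly in $O(n\log n)$ time [5].

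The closest negative results concern other problems. Chen, Indyk and Wagner [4] rule out multiplicative approximation in sublinear space when the error is measured only on the support and a coordinate can be updated repeatedly. Chan et al. [3] prove linear lower bounds for measuring sortedness in out-of-order streams. We know of no earlier treatment of Question 1.

**Our Contribution:** The main result determines the space exponent for every constant ratio.

**Theorem 1.** *Fix $\alpha\ge1$, and let $B=\omega(\log n)$ and $B=n^{o(1)}$. The space complexity of a single pass $\alpha$ approximation, deterministic or randomized, is $n^{1/(\lfloor\alpha/2\rfloor+1)\pm o(1)}$.*

Up to $n^{o(1)}$ factors, ratios in $[1,2)$ cost $n$, ratios in $[2,4)$ cost $n^{1/2}$, ratios in $[4,6)$ cost $n^{1/3}$, and so on. In more detail:

1. We give a deterministic $2d$ approximation in $n^{1/(d+1)}2^{O(\sqrt{\log n\log B})}$ space (Theorem 2). In the range of $B$ above, any ratio below $2d$ requires $n^{1/d-o(1)}$ bits (Theorem 4). These two results, together with storing the whole input when $\alpha<2$, give Theorem 1.

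2. We give a $(1+\epsilon)B$ approximation in $O(B^3/\epsilon)$ words (Theorem 3). For fixed $B\ge5$, any ratio below $\lfloor (B-1)/2\rfloor$ requires $n^{\Omega(1)}$ bits (Theorem 5). So the best ratio in a number of words independent of $n$, the quantity studied in [8], goes from $1+\epsilon$ to $\Theta(B)$.

Our lower bounds use only the bucket boundaries of the output. Unlike the main histogram lower bound of [8], they do not require the algorithm to estimate the errors of its buckets.

As for *techniques*, the algorithm folds items upward in a tree, as the q-digest does [12]. It chooses what to fold by a pigeonhole rule like that of MIN-MERGE [1]. Folding forgets which index went where. We recover enough of this information from moments, using the classical uniqueness argument for Markov's moment problem [10]. The lower bound passes one hidden coordinate through $2d$ phases of the stream, each of which raises its value by one. It builds on round elimination [9, 11] and tree pointer jumping [2]. The additional ingredient is a pair of random product sets that meet in one point, which lets each level of the tree pay for two phases.

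**Roadmap:** Section 2 contains the algorithms and Section 3 the lower bounds.

## 2 Upper bounds

The *value interval* of a nonempty set $A$ of indices is $[\min_{i\in A}x_i,\max_{i\in A}x_i]$, and its length is the *range* of $A$. The *span* of $A$ is the interval of indices from $\min A$ to $\max A$. A *gap* of a finite union of closed intervals is a bounded component of its complement.

Fix an optimal histogram and put $R=2\mathcal E^*$, so that every optimal bucket has range at most $R$. The algorithms do not know $R$.

### 2.1 The setup: Moments and records

**Lemma 1.** *Let $L,G$ be sets of indices such that no optimal bucket meets both. Let an interval of indices be divided into consecutive intervals $w_0,\dots,w_{q-1}$, and let $\phi$ be a nonnegative weight on indices. Put $y_c=\phi(L\cap w_c)$ and $b_c=\phi((L\cup G)\cap w_c)$. Then $y$ is the only real vector $y'$ satisfying*
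$$0\le y'_c\le b_c\quad(0\le c<q),\qquad \sum_c c^e y'_c=\sum_c c^e y_c\quad(0\le e\le 2B-2).\tag{1}$$

**Proof:** Give an optimal bucket the sign $+$ if it misses $G$, and $-$ otherwise. A negative bucket misses $L$. Consider each boundary between optimal buckets that lies inside the interval. Put $r=c$ if the boundary is interior to $w_c$, and in this case call $c$ *mixed*. Put $r=c+\frac12$ if it separates $w_c$ from $w_{c+1}$. Associate with the boundary the factor $\xi-r$ if the signs on its two sides differ, and $(\xi-r)^2$ otherwise.

Let $p(\xi)$ be the product of these factors, times the sign of the last bucket meeting the interval. Its degree is at most $2B-2$, so (1) gives $\sum_c p(c)(y_c-y'_c)=0$.

If $c$ is mixed then $p(c)=0$. Otherwise $p(c)$ is nonzero and has the sign of the bucket containing $w_c$. For a positive bucket $y_c=b_c\ge y'_c$, and for a negative one $y_c=0\le y'_c$. All terms of the sum are therefore nonnegative, and $y'_c=y_c$ for every unmixed $c$. There are at most $B-1$ mixed $c$, and on these the equations form a Vandermonde system of full column rank. □

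Write each index in base $q$ with $D=\lceil\log_q n\rceil$ digits $i_1,\dots,i_D$, most significant first. The prefixes form the *digit tree*, whose nodes are intervals of indices. The *moments* of a set $A$ are the numbers
$$\sum_{i\in A}i_1^{e_1}\cdots i_D^{e_D},\qquad 0\le e_1,\dots,e_D\le 2B-2,$$
where $0^0=1$. They add under disjoint union and occupy $O(B(2B)^D)$ words.

Suppose that all $n$ indices are partitioned into *pieces*, possibly empty, and that each piece has a *home*, a node of the digit tree that contains it. We know only the homes and the moments. A piece is a *candidate* for $i$ if its home contains $i$.

**Lemma 2.** *Divide the candidates for $i$ into two families, with unions $L$ and $G$. There is a test that either fails or correctly reports which of $L,G$ contains $i$. It does not fail if no optimal bucket meets both $L$ and $G$.*

**Proof:** Let $w'$ be a child of a node on the path from the root to $i$. The home of a non-candidate is off this path, so it is contained in $w'$ or disjoint from $w'$. Hence we can compute the moments of $(L\cup G)\cap w'$. We take the moments of $w'$ and subtract those of the non-candidates whose homes lie in $w'$.

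We now walk down the path. At its node $w$ of depth $t$, we maintain the sums over $L\cap w$ of all monomials in $i_{t+1},\dots,i_D$ with exponents at most $2B-2$. At the root these are the moments of $L$, which we know.

Let $w_0,w_1,\dots$ be the children of $w$, and let $\phi$ be such a monomial in $i_{t+2},\dots,i_D$. All bounds and right hand sides in (1) are known, and the true vector $y$ is feasible. We check by linear programming whether the solution is unique, and fail if it is not. If it is unique for every $\phi$, we have the required sums for the next node of the path. At the leaf we obtain $|L\cap\{i\}|$. The last claim is Lemma 1. □

We next define the **record** of a set $A$ of range $\rho$. Let $\lambda$ be the largest power of two not exceeding $\max\{1,\rho/2\}$. Divide $A$ into *classes* according to $\lfloor x_i/\lambda\rfloor$. There are at most five classes. Since values are integers, each has range at most $\lambda-1\le\rho/2$.

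The span of a class is partitioned by the $O(qD)$ maximal nodes of the digit tree that it contains. The intersection of the class with such a node is a piece, and that node is its home. The record stores the value interval and span of each class, and the moments of each piece. A class has a candidate piece for $i$ exactly when its span contains $i$.

The record of a disjoint union can be computed from the records of its parts. Indeed $\lambda$ can only grow, so each old class lies in one new class. Spans can only grow, so each old home lies in one new home.

### 2.2 The solution: The Fold algorithm

Let $m=\lceil n^{1/(d+1)}\rceil$. We use a second tree of intervals, with fanout at most $m$ and depth $d+1$, whose leaves are the single indices. We call its nodes *blocks*. Each block $u$ other than the root holds a set $A_u\subseteq u$, initially empty. A block is *open* if some proper descendant holds a nonempty set. Only the records of the nonempty sets are stored.

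> **Algorithm Fold**
>
> 1. When $(i,x_i)$ arrives, put $i$ in the set of its leaf. Then, for $t=1,\dots,d$, do the following if $B$ blocks of depth $t$ are open. For each of them consider the union of the sets in its subtree. Choose the block $u$ whose union has the least range, make this union $A_u$, and empty the sets below $u$.
> 2. After the stream, define an interval $I_i$ for each $i$. If $i$ is still held by its leaf, $I_i=\{x_i\}$. Otherwise let $V_i$ be the union of the value intervals of the classes whose spans contain $i$. For each gap of $V_i$, run the test of Lemma 2, dividing the candidates according to the side of the gap on which their class lies. If the test succeeds, discard the side that does not contain $x_i$. Let $I_i$ be the convex hull of what remains of $V_i$.
> 3. Find a partition into at most $B$ buckets $Q$ that minimizes the largest length of the convex hull of $\bigcup_{i\in Q}I_i$. Give each bucket the midpoint of its hull.

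*Figure 1: The Fold algorithm*

**Lemma 3.** *At all times the sets $A_u$ partition the indices seen, each nonempty set has range at most $R$, and $O(dBm)$ of the sets are nonempty.*

**Proof:** The first claim is immediate. Among $B$ disjoint blocks, one has none of the at most $B-1$ optimal boundaries in its interior, and so lies within an optimal bucket. Thus the union chosen in Step 1 has range at most $R$.

An arrival opens at most one block of each depth, so at most $B-1$ blocks of each depth $1,\dots,d$ are open between arrivals. Every nonempty set belongs to a child of an open block. □

**Lemma 4.** *We have $x_i\in I_i$ for all $i$. For each optimal bucket $Q$, the intervals $I_i$ with $i\in Q$ lie in a common interval of length at most $2dR$.*

**Proof:** The first claim holds because the test never errs. If a gap of $V_i$ is longer than $R$, no optimal bucket has values on both sides of it, and the test succeeds. So when $i$ is not held by its leaf, every point of $I_i$ lies in $V_i$ or in a gap of $V_i$ of length at most $R$.

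Let $J$ be the value interval of $Q$ and let $K=J\cup\bigcup_{i\in Q}I_i$. Each $I_i$ meets $J$, so $K$ is an interval. Let $Q'$ consist of the indices of $Q$ not held by their leaves. If $Q'$ is empty then $K=J$. Otherwise we construct a set
$$V\supseteq J\cup\bigcup_{i\in Q'}V_i$$
that is a union of at most $d$ closed intervals of total length at most $(d+1)R$.

This suffices. A point of $K\setminus V$ lies in a gap of some $V_i$ of length at most $R$, and hence in a gap of $V$ of length at most $R$. There are at most $d-1$ gaps, so $K$ has length at most $(d+1)R+(d-1)R$.

*Case 1: $Q$ lies in a block of depth $d$.* Every class contributing to some $V_i$, $i\in Q'$, belongs to one of the $d$ blocks of depths $1,\dots,d$ that contain $Q$. Let $V$ be the union of $J$ and the value intervals of their sets. One of these sets contains an index of $Q'$, so its value interval meets $J$, and the two count as one interval.

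*Case 2: $Q$ lies in no block of depth $d$.* Consider a class whose span meets $Q$. If it has an index in $Q$, its values are within $R/2$ of $J$, because its range is at most $R/2$. If not, its span contains $Q$, and it belongs to one of the at most $d-1$ non-root blocks containing $Q$. Let $V$ consist of the value intervals of the sets of these blocks, together with $J$ extended by $R/2$ at each end. □

**Theorem 2.** *For $1\le d\le\log_2 n$, Fold is a deterministic single pass $2d$ approximation. It runs in polynomial time and uses $n^{1/(d+1)}2^{O(\sqrt{\log n\log B})}$ space.*

**Proof:** By Lemma 4, Step 3 finds hulls of length at most $2dR$, so the error is at most $dR=2d\,\mathcal E^*$.

The records occupy $O(dBm\cdot qD\cdot B(2B)^D)$ words. Taking $\log_2 q=\lceil\sqrt{\log_2 n\log_2 2B}\rceil$ gives the stated bound. The linear programs have size $\mathrm{poly}(q,B,\log n)$ and fit in the same bound. Step 3 is a binary search on the integer hull length. Each trial is a greedy left-to-right scan that recomputes the $I_i$ as it needs them. □

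Half the largest hull length is an upper bound on the error, so the algorithm also certifies its output.

### 2.3 Space independent of $n$

**Theorem 3.** *For $0<\epsilon\le1$ there is a deterministic single pass $(1+\epsilon)B$ approximation using $O(B^3/\epsilon)$ words.*

**Proof:** Group the indices by $\lfloor x_i/\lambda\rfloor$, starting with $\lambda=1$. While there are more than $B(2+4/\epsilon)$ nonempty groups, double $\lambda$. For each group keep its value interval and the sums $\sum i^e$ for $0\le e<B$. This takes $O(B^2)$ words per group, and groups can be merged.

There are at most $B(R/\lambda+2)$ nonempty groups, so a doubling occurs only when $\lambda<\epsilon R/4$. Hence every group has range at most $\epsilon R/2$.

At the end consider a gap between consecutive groups, and let $L$ be the set of indices with values below it. Search exhaustively for a set $L'$ that has the same power sums as $L$ and whose indicator changes at most $B-1$ times. If one exists, call the gap *resolved*.

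In that case $L'=L$. To see this, take a polynomial $p$ of degree less than $B$ that is positive on $L'$ and negative on the other indices. The sum $\sum_i p(i)(\mathbf 1_{L'}(i)-\mathbf 1_L(i))$ is zero and its terms are nonnegative, so all of them vanish. If no optimal bucket has values on both sides of the gap, then $L$ itself qualifies and the gap is resolved.

Let $I_i$ be the hull of the value intervals of the groups that no resolved gap separates from $x_i$, and apply Step 3 of Fold. A point of $I_i$ lies in the value interval of a group or in an unresolved gap. In either case it is within $\epsilon R/2$ of the value interval of some optimal bucket. Such points form a set of measure at most $(1+\epsilon)BR$. For each optimal bucket, the interval $K$ defined as in Lemma 4 lies in this set. The error is therefore at most $(1+\epsilon)B\mathcal E^*$. □

The final search here takes $n^{O(B)}$ time, within the stated space.

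## 3 Lower bounds

We construct random streams $\sigma_0,\dots,\sigma_{2d-1}$ that differ only in the arrival time and value of one index $\ell$. In $\sigma_0$ this index is an outlier and must be given its own bucket. In $\sigma_{2d-1}$ it cannot be told apart from many other indices. We show that a small memory cannot distinguish consecutive streams in this sequence.

By averaging, it suffices to consider a deterministic algorithm that succeeds on $\sigma_0$ with probability at least $2/3$. (Coins used on an item can be attached to its index and then fixed.) Its state has $s$ bits, and the next state is a function of the current state and item. Distance between distributions means total variation distance.

### 3.1 The construction

Let $q$ be odd, let $k,d\ge1$, and suppose $q^{kd}(6B+1)\le n$. Put
$$N=\left(\frac{q+1}2\right)^k,\qquad \eta=\sqrt{s/N}.$$

Take a tree of depth $d$ in which the children of each internal node are labelled by $[q]^k$, in lexicographic order. Each leaf is an interval of $6B+1$ indices, and the leaves are placed consecutively from index $0$. In a leaf, the $3B$ even-numbered positions are *slots* and the others are *pads*, so every slot lies between two pads. We identify a node with the union of its leaves.

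Make the following independent random choices.

* At each internal node $u$, choose $k$ independent uniform orderings of $[q]$. Let $C_u$ be the product of their first $(q+1)/2$ elements, and $C'_u$ the product of their last $(q+1)/2$ elements. These are sets of $N$ children of $u$ with exactly one common member, which we call $\pi(u)$. Given $C_u$ alone, $\pi(u)$ is uniform in $C_u$. Given $C'_u$ alone, it is uniform in $C'_u$.
* At each node $c$ other than the root, choose two fair bits $a_c,z_c$.
* At each leaf $c$, choose a uniform slot, denoted $\mathrm{slot}(c)$.

For internal $c$ put $\mathrm{slot}(c)=\mathrm{slot}(\pi(c))$. Let $v_0$ be the root, $v_t=\pi(v_{t-1})$, and $\ell=\mathrm{slot}(v_d)$. Define
$$T(c)=\begin{cases}\{\mathrm{slot}(g): g\in C'_c\setminus\{\pi(c)\},\ a_g=z_g=1\}&\text{if $c$ is internal,}\\ \text{all slots of $c$ except }\mathrm{slot}(c)&\text{if $c$ is a leaf.}\end{cases}$$

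Let $W(c)$ denote all choices in the subtree of $c$ except $a_c,z_c$. We describe them relative to $c$, so the law of $W(c)$ depends only on the depth. Given $c$, they determine $\mathrm{slot}(c)$ and $T(c)$.

For $t=1,\dots,d$ and $u=v_{t-1}$, define
$$\begin{aligned}P_{2t-2}&=\{\mathrm{slot}(c): c\text{ a child of }u,\ a_c=1,\ z_c=0\},\\ P_{2t-1}&=\{\mathrm{slot}(c): c\in C_u,\ a_c=1,\ z_c=1\}\ \cup\bigcup_{c\in C_u}T(c).\end{aligned}\tag{2}$$

To obtain $\sigma_h$, delete $\ell$ from all these sets and then insert it in $P_h$. For $j=0,\dots,2d-1$, *phase* $j$ presents the indices of $P_j$ in increasing order, all with one fixed value $\mathrm{val}(j)$. A *final phase* presents the remaining indices in increasing order, with values that depend only on the index and on $v_d$. We choose the values in Section 3.3. Phases $2t-2$ and $2t-1$ form *round* $t$.

We note two properties.

**(P1)** *Round $t$ lies in $v_{t-1}$, and apart from $\ell$ its intersection with $v_t$ is $T(v_t)$. The phases are disjoint.*

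The first sentence follows from (2). The two phases of a round are disjoint because $\mathrm{slot}(c)\notin T(c)$. For $t<d$, the set $T(v_t)$ lies in children $g\notin C_{v_t}$ with $z_g=1$. Round $t+1$ has no index in such a child, and later rounds lie in $v_{t+1}$.

**(P2)** *The right hand sides of (2) depend only on $u$, $C_u$ and the triples $(a_c,z_c,W(c))$ of the children of $u$. Round $t$ of $\sigma_h$ is obtained from (2) by overwriting the bits of $c=\pi(u)$. We set $(a_c,z_c)=(1,0)$ if $h=2t-2$, set $(a_c,z_c)=(1,1)$ if $h=2t-1$, and set $a_c=0$ otherwise.*

### 3.2 Consecutive streams are indistinguishable

The first lemma is the standard average encoding argument (see [9]).

**Lemma 5.** *Let $F$ take at most $2^s$ values and let $I$ be uniform in $[N]$.*

*(i) Let $Z_1,\dots,Z_N,Z'$ be i.i.d. and independent of $I$, and let $F=F(Z_1,\dots,Z_N)$. Then $(I,F,Z_I)$ and $(I,F,Z')$ are at distance at most $\eta$.*

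*(ii) Let $F=F(a,z)$ with $a,z\in\{0,1\}^N$. Let $\Delta_c(a)$ be the distance between the laws of $F(a,z)$ for $z$ uniform subject to $z_c=0$ and subject to $z_c=1$. If $a$ is uniform subject to $a_I=1$, then $\mathbb E\,\Delta_I(a)\le4\eta$.*

**Proof:** By independence, the mutual informations between $F$ and the individual $Z_c$ sum to at most $s$. Pinsker's and Jensen's inequalities give (i).

For fixed $a$, apply (i) to the bits of $z$. The distance in (i) equals $\frac1{2N}\sum_c\Delta_c(a)$. So $\mathbb E\,\Delta_I(a)\le2\eta$ when $a$ is uniform and independent of $I$. Conditioning on $a_I=1$ at most doubles this. □

For $0\le t<d$, let $S_t$ be the state after round $t$ of $\sigma_h$, where $h\ge2t$. It is the same for all such $h$, and $S_0$ is the initial state. Call a random triple $(v,S,W)$ *ideal at depth $t$* if $v$ is a node of depth $t$, and $W$ has the law of the choices below such a node and is independent of $(v,S)$. The next lemma says that the algorithm remembers almost nothing about the inside of $v_t$.

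**Lemma 6.** *The triple $(v_t,S_t,W(v_t))$ is within distance $2t\eta$ of a triple that is ideal at depth $t$.*

**Proof:** This is clear for $t=0$. The triple for $t$ is a function of the triple for $t-1$. So it suffices to show that this function maps an ideal triple $(u,S,W)$ to within $2\eta$ of an ideal one.

Fix $u$, $S$, $C_u$, and the triples $Z_c=(a_c,z_c,W(c))$ of the children $c\notin C_u$. The $Z_c$ with $c\in C_u$ are i.i.d., and $I=\pi(u)$ is uniform in $C_u$ and independent of them. Let $F$ be the state reached from $S$ on the two phases (2), with no overwriting. By (P2), $F$ is a function of these $Z_c$. By Lemma 5(i), $(I,F,Z_I)$ is within $\eta$ of $(I,F,Z')$.

Condition both on the event that the $a$-bit of the last component is $0$. This event has probability $\frac12$ in both, so the distance becomes at most $2\eta$. Now drop the two bits of the last component. By (P2), the first law becomes that of the triple for $t$. In the second, the last component is independent of $(I,F)$ and has its original law. This remains true after averaging over what we fixed. □

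Let $\mathcal D_h$ be the joint law of $\ell$ and the output of the algorithm on $\sigma_h$.

**Lemma 7.** *For $1\le t\le d$, the distance between $\mathcal D_{2t-2}$ and $\mathcal D_{2t-1}$ is at most $4\eta+2(t-1)\eta$.*

**Proof:** Let $u=v_{t-1}$. Let $a,z$ be the bits of the children in $C_u$, with $a_{\pi(u)}$ set to $1$. Let $Y$ consist of all random choices except $z$.

The rounds before $t$ do not depend on $z$. By (P1) they meet $u$ only in $T(u)$, and $C'_u\setminus\{\pi(u)\}$ is disjoint from $C_u$. The bits $z$ only move indices between the two phases of round $t$. Therefore $Y$ determines $S_{t-1}$, $\ell$, and the entire stream after round $t$, and these agree in the two streams.

Let $F(a,z)$ be the state reached from $S_{t-1}$ on the phases (2). Given $Y$, the two streams correspond to uniform $z$ subject to $z_{\pi(u)}=0$ and subject to $z_{\pi(u)}=1$. So the distance we want is at most $\mathbb E\,\Delta_{\pi(u)}(a)$.

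The quantity $\Delta_{\pi(u)}(a)$ lies in $[0,1]$ and is a function of $(u,S_{t-1},W(u))$. By Lemma 6, we may replace this triple by an ideal one at an additive cost of $2(t-1)\eta$. In the ideal triple, fix $u$, the state, $C_u$, all $W(c)$ for children $c$, and the bits of the children outside $C_u$. By (P2), $F$ is now a fixed function. The child $\pi(u)$ is uniform in $C_u$, and $a$ is uniform subject to $a_{\pi(u)}=1$. Lemma 5(ii) bounds the expectation by $4\eta$. □

**Lemma 8.** *For $1\le t<d$, the distance between $\mathcal D_{2t-1}$ and $\mathcal D_{2t}$ is at most $4\eta$.*

**Proof:** Let $u=v_t$. This time let $a,z$ be the bits of the children in $C'_u$, with $a_{\pi(u)}$ set to $1$. Outside $u$, phases $0,\dots,2t$ agree in the two streams and do not depend on $W(u)$. Inside $u$, by (P1), the phases before $2t-1$ are empty, and phases $2t-1$ and $2t$ are respectively
$$\{\mathrm{slot}(g):g\in C'_u,\ a_g=z_g=1\}\quad\text{and}\quad\{\mathrm{slot}(g):g\text{ a child of }u,\ a_g=1,\ z_g=0\}.\tag{3}$$
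Here $z_{\pi(u)}=1$ in $\sigma_{2t-1}$ and $z_{\pi(u)}=0$ in $\sigma_{2t}$. Let $F(a,z)$ be the state after phase $2t$.

The union of the two sets in (3) does not depend on $z$. Neither does phase $2t+1$, since $\ell$ is deleted from it and $C_u\setminus\{\pi(u)\}$ is disjoint from $C'_u$. Later rounds use only deeper bits. Thus the choices other than $z$ determine $\ell$ and the rest of the stream, identically in both cases. The distance is again at most $\mathbb E\,\Delta_{\pi(u)}(a)$.

To bound this expectation, fix the choices outside $W(u)$, the set $C'_u$, all $W(g)$ for children $g$, and the bits of the children outside $C'_u$. Since (3) involves neither $C_u$ nor $\pi(u)$, the function $F$ is fixed. The child $\pi(u)$ is uniform in $C'_u$, and Lemma 5(ii) applies. □

**Lemma 9.** *Suppose that on $\sigma_0$, with probability at least $2/3$, the output has at most $B$ buckets and $\{\ell\}$ is one of them. Then $s\ge N/(144d^4)$.*

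**Proof:** By Lemmas 7 and 8, the distance between $\mathcal D_0$ and $\mathcal D_{2d-1}$ is at most $(d^2+7d-4)\eta\le4d^2\eta$.

In $\sigma_{2d-1}$ all slots of $v_d$ arrive in phase $2d-1$, and the stream does not depend on which of them is $\ell$. At most $B$ of these $3B$ slots can be buckets. So the event has probability at most $1/3$ under $\mathcal D_{2d-1}$, and $4d^2\eta\ge1/3$. □

### 3.3 Choosing the values

**Theorem 4.** *Fix $d\ge1$, and let $B=\omega(\log n)$ and $B=n^{o(1)}$. Any randomized single pass $\alpha$ approximation with $\alpha<2d$ uses $n^{1/d-o(1)}$ bits.*

**Proof:** Put $\mathrm{val}(j)=j$. In the final phase, give the value $2t-2$ to indices in $v_{t-1}\setminus v_t$, the value $2d$ to the pads of $v_d$, and the value $0$ to indices beyond the tree. We claim that $\sigma_0$ has a histogram with $dk(q-1)+4$ buckets and error at most $\frac12$.

Let $c\ne v_t$ be a child of $u=v_{t-1}$. By (P1) and (2), the values in $c$ belong to $\{2t-3,2t-2,2t-1\}$. The first occurs only if $c\in C'_u$, and the last only if $c\in C_u$.

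Group these children by the first position at which their label differs from that of $v_t$, and by their digit in that position. This gives $k(q-1)$ intervals. The digit is not the middle element of the ordering for that position. So each interval misses $C_u$ or misses $C'_u$, and has range at most $1$.

The leaf $v_d$ has values $2d-1$ and $2d$, except that $x_\ell=0$, so three buckets suffice for it. One more bucket covers the indices beyond the tree. This proves the claim.

Let $q$ be the largest odd integer not exceeding $B/(2\log_2n)$. Then $q\to\infty$ and $q=n^{o(1)}$. Let $k$ be maximal with $q^{kd}(6B+1)\le n$. For large $n$ we have $dk(q-1)+4\le B/2+4\le B$, and so $\mathcal E^*\le\frac12$.

Both neighbors of $\ell$ have value $2d$. A histogram in which $\{\ell\}$ is not a bucket therefore has error at least $d>\alpha\mathcal E^*$, and Lemma 9 applies. Finally,
$$q^k\ge \frac1q\left(\frac n{7B}\right)^{1/d}=n^{1/d-o(1)},\qquad N\ge (q^k)^{1-1/\log_2q}=n^{1/d-o(1)}.\qquad\square$$

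The same streams give a bound for constant $B$, at the price of one unit of ratio per level instead of two.

**Theorem 5.** *Let $d\ge1$ and $2d+3\le B\le n/7$. Any randomized single pass $\alpha$ approximation with $\alpha<d+1$ uses $\Omega\big((n/B)^{1/d}/d^4\big)$ bits.*

**Proof:** Take $k=1$, and let $q$ be the largest odd integer with $q^d(6B+1)\le n$. Then $N=\Omega((n/B)^{1/d})$.

Put $\mathrm{val}(0)=0$, $\mathrm{val}(1)=1$, and $\mathrm{val}(2t-2)=\mathrm{val}(2t-1)=t$ for $t\ge2$. In the final phase, give the value $t$ to indices in $v_{t-1}\setminus v_t$, the value $d+1$ to the pads of $v_d$, and the value $1$ to indices beyond the tree.

All values in $v_{t-1}\setminus v_t$ lie in $\{t-1,t\}$, so two buckets cover this set. The indices beyond the tree join the right bucket for $t=1$. Three more buckets cover $v_d$. Hence $\mathcal E^*\le\frac12$ on $\sigma_0$, whereas failing to isolate $\ell$ costs at least $(d+1)/2$. Apply Lemma 9. □

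Taking $d=\lfloor(B-3)/2\rfloor$ shows that the ratio in Theorem 3 is optimal up to a constant factor. For $B\le\sqrt n$, Theorem 5 also shows that polylogarithmic space forces a ratio of $\Omega(\min\{B,\log n/\log\log n\})$. Extra buckets do not help: with $3B'$ slots per leaf, the exponents in Theorems 4 and 5 hold for algorithms that may output any $B'=n^{o(1)}$ buckets while competing against the best $B$.

Some questions remain for small $B$. For fixed $B\ge2\lfloor\alpha\rfloor+3$, Theorems 2 and 5 place the exponent between $1/\lfloor\alpha\rfloor$ and $1/(\lfloor\alpha/2\rfloor+1)$. These agree for $\alpha<3$, and we do not know the answer for larger $\alpha$. We also leave open the constant, between $\frac12$ and $1$, in the ratio $\Theta(B)$ for space independent of $n$.
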